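# Minimal Finite Factors and Primitive Positive Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guzmán-Pro proved that if $\mathrm{CSP}(\mathbb S)$ is in GMSNP, then $\mathbb S$ has a minimal finite factor $\mathbb C$, and $\mathrm{CSP}(\mathbb C)$ reduces in polynomial time to $\mathrm{CSP}(\mathbb S)$. He asked whether this reduction can be replaced by a primitive positive (pp) construction. We show that it can whenever $\mathbb C$ pp-constructs $\mathbb K_3$, assuming only that the two CSPs agree on inputs of large girth. More generally, under this girth assumption $\mathbb S$ pp-constructs every irredundant strictly simple subfactor of the core of $\mathbb C$ whose CSP is not first-order definable. For GMSNP we also obtain every irredundant subfactor that has no two distinct adjacent idempotent polymorphisms. Two examples limit further improvements: a GMSNP template that does not pp-construct its minimal finite factor, and a first-order reduct of a finitely bounded homogeneous structure that has no minimal finite factor.

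## 1 Introduction

The *constraint satisfaction problem* $\mathrm{CSP}(\mathbb S)$ of a relational structure $\mathbb S$ asks whether a finite input maps homomorphically to $\mathbb S$. For finite templates, hardness is explained by gadgets. Bulatov [8] and Zhuk [21] showed that a finite structure either has a CSP in P or *pp-constructs* the triangle $\mathbb K_3$. In the same way, the hardness criteria of Larose and Tesson [15] for classes inside P come from constructing linear equations, Horn satisfiability or directed reachability.

The logic GMSNP describes the problems that ask for a colouring of vertices and tuples avoiding finitely many patterns. Their templates are in general infinite. Guzmán-Pro [12, Theorem 13] proved that each such template $\mathbb S$ has a computable *minimal finite factor* $\mathbb C$, that is, a finite structure that maps to the same finite structures as $\mathbb S$, and that $\mathrm{CSP}(\mathbb C)$ reduces to $\mathrm{CSP}(\mathbb S)$ in polynomial time. The reason is that $\mathrm{CSP}(\mathbb S)$ is *finite-domain up to high girth*: it agrees with $\mathrm{CSP}(\mathbb C)$ on inputs without short cycles. His reduction rebuilds the whole input using Kun's expanders [13], so it is not a gadget reduction. This led him to ask the following.

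**Question 1** ([12, Questions 22 and 23]).

1. *If $\mathrm{CSP}(\mathbb S)$ is in GMSNP, must $\mathbb S$ pp-construct its minimal finite factor $\mathbb C$?*
2. *Must it do so if $\mathbb S$ is a reduct of a finitely bounded homogeneous structure, $\mathrm{CSP}(\mathbb S)$ is finite-domain up to high girth, and $\mathrm{CSP}(\mathbb C)$ is NP-complete?*

In this note we strengthen his theorem and settle both parts, the second under the necessary assumption $\mathrm P\ne\mathrm{NP}$. Let $\mathrm{CSP}(\mathbb S)$ be finite-domain up to high girth, with no model-theoretic assumption on $\mathbb S$, and take $\mathbb C$ to be a core. Let $\mathbb D$ be a *subfactor* of $\mathbb C$, that is, a structure on a quotient of a subset of $C$ on which the idempotent polymorphisms of $\mathbb C$ act. Assume that the relations of $\mathbb D$ are non-empty and have no duplicated coordinates. Our main result (Theorem 13) is that $\mathbb S$ pp-constructs $\mathbb D$ in each of the following cases:

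- the subfactor is strictly simple (for instance, it has two elements), and $\mathrm{CSP}(\mathbb D)$ is not first-order definable;
- $\mathrm{CSP}(\mathbb S)$ is in GMSNP, and no two distinct idempotent polymorphisms of $\mathbb D$ are adjacent (Section 2.4).

The first case covers all the sources of hardness mentioned above, and it gives a positive answer to the second part of Question 1. The first part has a negative answer (Theorem 16), so some hypothesis on $\mathbb D$ is needed. The source also asks which model-theoretic conditions guarantee a minimal finite factor [12, Section 3.1]. We show that being a first-order reduct of a finitely bounded homogeneous structure does not (Theorem 17).

The closest earlier results concern smaller classes. Bodirsky, Madelaine and Mottet [7] proved that MMSNP templates either pp-construct $\mathbb K_3$ or have a CSP in P. Barsukov, Feller, Hadek and Perinti [4] obtained gadget reductions for forbidden edge-coloured cliques by decoding polymorphisms up to "cut-homotopy". Our Lemma 12 follows the same scheme, and Lemma 10 plays the role of their Theorem 5.1. Nešetřil and Zhu [18], extending a theorem of Müller, built high girth gadgets for projective core graphs. We also use the folding of $\mathbb C^2$ from Larose, Loten and Tardif [14]. Theorem 17 is a short deduction from a construction and an argument of Bodirsky, Hubička and Konečný [6].

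Section 2 collects the background. In Section 3 we build gadgets of large girth and prove the main result. Section 4 contains applications and the two counterexamples.

## 2 Preliminaries

### 2.1 CSPs and relational structures

All signatures are finite and relational. We write $A$ for the domain of $\mathbb A$, $R(\mathbb A)$ for its relations, and $\mathbb A\to\mathbb B$ if there is a homomorphism. A finite structure is a *core* if all its endomorphisms are automorphisms.

The *incidence multigraph* of $\mathbb A$ joins each tuple of each relation to its entries, with one edge for each position. Lengths of paths and cycles in $\mathbb A$ are half their lengths in this multigraph. Distance, girth, connectedness and trees are defined accordingly. In particular, a tuple with a repeated entry is a cycle of length one.

A finite structure $\mathbb C$ is a *minimal finite factor* of $\mathbb S$ if $\mathbb S\to\mathbb B$ is equivalent to $\mathbb C\to\mathbb B$ for every finite $\mathbb B$. In particular, $\mathbb S\to\mathbb C$. We call $\mathbb C$ a *finite representative* of $\mathrm{CSP}(\mathbb S)$ if, for some $l$, the same finite structures of girth larger than $l$ map to $\mathbb C$ and to $\mathbb S$. If there is one, $\mathrm{CSP}(\mathbb S)$ is *finite-domain up to high girth*. In both definitions $\mathbb C$ can be replaced by its core.

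### 2.2 Forbidden patterns and GMSNP

A *colouring* of a structure gives each vertex and each tuple one of finitely many colours. We regard a coloured structure as a structure whose symbols are the colours. A *pattern* is a coloured finite connected structure. For a finite set $\mathcal F$ of patterns, $\mathrm{FPP}(\mathcal F)$ is the class of finite structures having a colouring to which no member of $\mathcal F$ maps. We need only the following facts about GMSNP.

**Theorem 2** ([12, Theorems 5, 9 and 13, Remark 8, Lemma 12]).

1. *$\mathrm{CSP}(\mathbb S)$ is in GMSNP if and only if it equals some $\mathrm{FPP}(\mathcal F)$. In this case it has a finite representative, computable from $\mathcal F$.*
2. *For any $\mathbb S$, a finite representative $\mathbb C$ of $\mathrm{CSP}(\mathbb S)$ is a minimal finite factor of $\mathbb S$, and $\mathrm{CSP}(\mathbb C)$ reduces to $\mathrm{CSP}(\mathbb S)$ in polynomial time.*

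### 2.3 Primitive positive constructions and subfactors

A *pp-power* $\Gamma(\mathbb S)$ has domain $S^k$, and its relations are defined in $\mathbb S$ using atomic formulas, conjunction and existential quantification. We say that $\mathbb S$ *pp-constructs* $\mathbb D$ if some pp-power of $\mathbb S$ is homomorphically equivalent to $\mathbb D$. This relation is transitive and preserves height one identities satisfied by polymorphisms [3].

For fixed formulas $\Gamma$, a homomorphism $\mathbb S\to\mathbb S'$ induces one $\Gamma(\mathbb S)\to\Gamma(\mathbb S')$. Substituting the formulas into a finite input $\mathbb A$ gives, in logarithmic space, a structure $\Lambda(\mathbb A)$ of linear size such that for every $\mathbb S$
$$\mathbb A\to\Gamma(\mathbb S)\iff\Lambda(\mathbb A)\to\mathbb S.\tag{1}$$

A *polymorphism* of $\mathbb C$ is a homomorphism $f\colon\mathbb C^I\to\mathbb C$, where $I$ is finite and non-empty. It is *idempotent* if $f(c,\dots,c)=c$ for all $c$.

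Let $\mathbb C$ be a finite core. A *subfactor* of $\mathbb C$ is a structure $\mathbb D$, of any signature, together with a surjection from a set $Y\subseteq C$ onto $D$. We require that every idempotent polymorphism $f$ of $\mathbb C$ preserves $Y$ and induces a well-defined polymorphism $f^D$ of $\mathbb D$. For example, $\mathbb C$ is a subfactor of itself.

The subfactor is *strictly simple* if $|D|\ge2$ and any two distinct elements generate $D$ under the operations $f^D$. It is *irredundant* if its relations are non-empty and no relation has two coordinates that agree on all its tuples.

For an arbitrary polymorphism $f$, the map $\sigma(c)=f(c,\dots,c)$ is an automorphism, and we put $f^D=(\sigma^{-1}f)^D$. For $f\colon\mathbb C^D\to\mathbb C$ let $\operatorname{val}(f)=f^D(\mathrm{id}_D)\in D$. Now let $Q\subseteq D^r$ be a non-empty relation of $\mathbb D$, with projections $\pi_i\colon Q\to D$. For a polymorphism $g\colon\mathbb C^Q\to\mathbb C$ define $g_i\colon\mathbb C^D\to\mathbb C$ by $g_i(t)=g(t\circ\pi_i)$. Then
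$$(\operatorname{val}(g_1),\dots,\operatorname{val}(g_r))\in Q,\tag{2}$$
because this is the result of applying $g^D$ to the list of all tuples of $Q$.

Let $\mathrm{NAE}$ be the Boolean structure with the ternary not-all-equal relation. For a non-trivial finite abelian group $G$, let $\mathrm{LIN}(G)$ have domain $G$, the relation $x+y=z$ and all singletons. Finally, put
$$\mathrm{HORN}=(\{0,1\};\,x\wedge y\Rightarrow z,\{0\},\{1\}),\qquad \mathrm{ORD}=(\{0,1\};\le,\{0\},\{1\}).$$
These structures are irredundant, and their CSPs are not first-order definable [15]. Moreover, $\mathrm{NAE}$ pp-constructs every finite structure [3].

**Theorem 3** ([2, 3, 9, 19, 20]; see also [15]). *Let $\mathbb C$ be a finite core.*

1. *If $\mathbb C$ pp-constructs $\mathbb K_3$, then $\mathrm{NAE}$ is a strictly simple subfactor of $\mathbb C$.*
2. *If $\mathrm{CSP}(\mathbb C)$ does not have bounded width, then some $\mathrm{LIN}(G)$ is a strictly simple subfactor of $\mathbb C$.*
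3. *If the variety generated by the algebra of idempotent polymorphisms of $\mathbb C$ admits the semilattice type (respectively, the lattice type), then $\mathrm{HORN}$ (respectively, $\mathrm{ORD}$) is a strictly simple subfactor of $\mathbb C$.*

Bounded width and types enter this note only through this theorem.

### 2.4 Adjacent homomorphisms

Two homomorphisms $f,f'\colon\mathbb A\to\mathbb B$ are *adjacent* if
$$\{f(a_1),f'(a_1)\}\times\dots\times\{f(a_r),f'(a_r)\}\subseteq R(\mathbb B)$$
for every symbol $R$ and every $(a_1,\dots,a_r)\in R(\mathbb A)$.

**Theorem 4** ([14]). *Let $\mathbb D$ be finite. If the two projections $\mathbb D^2\to\mathbb D$ are joined by a sequence of successively adjacent homomorphisms, then $\mathrm{CSP}(\mathbb D)$ is first-order definable.*

## 3 Large girth

We begin with the random construction behind the Sparse Incomparability Lemma. It goes back to Erdős, and to Feder and Vardi [11] for relational structures.

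**Lemma 5.** *For every finite structure $\mathbb W$ and all positive integers $k,l$, there are $N$ and a structure $\mathbb W^*$ on $W\times[N]$ such that*

- *the projection $\mathbb W^*\to\mathbb W$ is a homomorphism,*
- *$\mathbb W^*$ has girth larger than $l$, and*
- *if $(w_1,\dots,w_r)\in R(\mathbb W)$ and the sets $U_i\subseteq\{w_i\}\times[N]$ have size at least $N/k$, then $R(\mathbb W^*)$ meets the box $U_1\times\dots\times U_r$.*

*Proof.* Put $\varepsilon=1/(2l)$. Include all lifts of unary tuples. Include each lift of a tuple of arity $r\ge2$ independently with probability $N^{1-r+\varepsilon}$.

A cycle formed by $j\le l$ tuples of arities $r_1,\dots,r_j$ involves at most $\sum(r_i-1)$ vertices. Hence the expected number of cycles of length at most $l$ is $O(N^{l\varepsilon})=o(N)$.

A box of arity $r\geq 2$ as in the statement contains $\Omega(N^{1+\varepsilon})$ tuples in expectation, and there are $2^{O(N)}$ boxes. By the inequalities of Markov and Chernoff, for large $N$ some outcome has at most $N$ short cycles and more than $N$ tuples in every such box. Delete one tuple from each short cycle. □

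We always take $k=|C|$. Given $s\colon W\times[N]\to C$, let $\operatorname{pop}(s)(w)$ be a most frequent value of $s$ on $\{w\}\times[N]$, with ties broken by a fixed order on $C$. By the last item, every tuple of $\mathbb W$ has a lift in $\mathbb W^*$ on which $s$ takes these values.

### 3.1 Gadgets with distant terminals

A pp-construction uses the same gadget many times on the same variables. To avoid short cycles, we keep the terminals of the gadget far apart. Their values then only approximate a homomorphism, in the following sense.

For a homomorphism $f\colon\mathbb A\to\mathbb B$ define sets $V_f^j(a)\subseteq B$, starting with $V^0_f(a)=\{f(a)\}$. Let $b\in V_f^{j+1}(a)$ if, for every $R$, every $(a_1,\dots,a_r)\in R(\mathbb A)$ and every $i$ with $a_i=a$, there is $(b_1,\dots,b_r)\in R(\mathbb B)$ with
$$b_i=b\qquad\text{and}\qquad b_m\in V_f^j(a_m)\ \text{ for all }m\ne i.$$
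A map $h\colon A\to B$, not necessarily a homomorphism, is *$l$-near* $f$ if $h(a)\in V^l_f(a)$ for all $a$.

We say that $b\ne a$ *dominates* $a$ in $\mathbb A$ if $b\in V^1_{\mathrm{id}}(a)$. In that case one occurrence of $a$ in a tuple can be replaced by $b$ without leaving the relation. By repetition, so can any set of occurrences. In particular, the map that sends $a$ to $b$ and fixes everything else is an endomorphism. Thus a core has no dominated vertex.

**Lemma 6.** *Let $h$ be $l$-near $f\colon\mathbb A\to\mathbb B$.*

1. *For homomorphisms $p\colon\mathbb A'\to\mathbb A$ and $q\colon\mathbb B\to\mathbb B'$, the map $qhp$ is $l$-near $qfp$.*
2. *If $h'$ is $l$-near $f'\colon\mathbb A\to\mathbb B$, then $(h,h')$ is $l$-near $(f,f')\colon\mathbb A\to\mathbb B^2$.*
3. *If $f$ is the identity of a structure with no dominated vertex, then $h=f$.*
4. *If $f$ is a polymorphism of a finite core, then $h$ and $f$ agree on constant tuples.*

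*Proof.* Induction on $j$ gives $q(V^j_f(p(a)))\subseteq V^j_{qfp}(a)$ and $V^j_f(a)\times V^j_{f'}(a)\subseteq V^j_{(f,f')}(a)$. This proves the first two items. In the third, $V^1_f=V^0_f$, so the recursion is constant. For the fourth, let $p$ be the diagonal embedding and $q=(fp)^{-1}$, and apply the first and third items. □

**Lemma 7.** *Let $\mathbb A$ and $\mathbb C$ be finite and let $l\ge2$. There are a finite structure $\mathbb G$ of girth larger than $l$, a homomorphism $p\colon\mathbb G\to\mathbb A$, and vertices $x_a\in p^{-1}(a)$ for $a\in A$, called terminals, such that*

- *distinct terminals are at distance larger than $l$, and*
- *for every homomorphism $s\colon\mathbb G\to\mathbb C$, the map $a\mapsto s(x_a)$ is $l$-near some homomorphism $\mathbb A\to\mathbb C$.*

*Proof.* We first define rooted trees $\mathbb T^j_a$ with vertices labelled by $A$. The tree $\mathbb T^0_a$ is one vertex labelled $a$, with no tuples. The tree $\mathbb T^{j+1}_a$ has a root labelled $a$. For every $(a_1,\dots,a_r)\in R(\mathbb A)$ and every $i$ with $a_i=a$, it has an $R$-tuple with the root in position $i$ and the root of a fresh copy of $\mathbb T^j_{a_m}$ in each position $m\neq i$.

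Call the vertices of $\mathbb T_a^l$ at depth $l$ its *ends*. Each end lies in exactly one tuple. Let $f\colon\mathbb A\to\mathbb C$ be a homomorphism. By the definition of $V^l_f$, a homomorphism $\mathbb T^l_a\to\mathbb C$ that sends every end labelled $b$ to $f(b)$ sends the root into $V^l_f(a)$.

Expand $\mathbb A$ to a structure $\mathbb W$ with one new symbol $P_a$ for each $a$. Its only tuple is $(a,b_1,\dots,b_m)$, where $b_1,\dots,b_m$ are the labels of the ends of $\mathbb T^l_a$. The first entry only keeps the arity positive. Take $\mathbb W^*$ from Lemma 5. For every tuple of $P_a(\mathbb W^*)$, attach a fresh copy of $\mathbb T^l_a$ by identifying its ends with the corresponding entries. Identify the roots of all these copies into a new vertex $x_a$, and forget the symbols $P_a$. This is $\mathbb G$. The projection and the labels define $p$.

A path leaving a terminal needs $l$ steps to reach $W\times[N]$, and until then it stays in a tree. So paths between distinct terminals, and cycles through a terminal, have length at least $2l$. In a cycle avoiding the terminals, replace each passage through an attached tree by a passage through its $P_a$-tuple. The result is a closed walk in $\mathbb W^*$ of no greater length. It repeats no edge of the incidence multigraph, since each end lies in only one tuple of its tree. It therefore contains a cycle, so its length exceeds $l$.

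Finally, let $s\colon\mathbb G\to\mathbb C$ be a homomorphism and put $f=\operatorname{pop}(s|_{W\times[N]})$. Every tuple of $\mathbb W$ has a lift on which $s$ takes the values given by $f$. For the original symbols, this shows that $f$ is a homomorphism. For $P_a$, it gives a copy of $\mathbb T^l_a$ witnessing $s(x_a)\in V^l_f(a)$. □

### 3.2 Recovering the action on a subfactor

One map can be near several polymorphisms. We show that, outside the first-order definable case, they all act in the same way on an irredundant strictly simple subfactor. In this subsection $\mathbb C$ is a finite core and $\mathbb D$ is an irredundant subfactor of $\mathbb C$.

**Lemma 8.** *If $g$ and $g'$ are adjacent polymorphisms of $\mathbb C$, then $g^D$ and $g'^D$ are adjacent polymorphisms of $\mathbb D$.*

*Proof.* The map $g'$ is $1$-near $g$, so they agree on constant tuples by Lemma 6. After composing with an automorphism, we may assume that both are idempotent.

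Let $Q=\{q^1,\dots,q^m\}$ be an $r$-ary relation of $\mathbb D$ and let $I\subseteq[r]$. By irredundancy, the vectors $z_i=(q^1_i,\dots,q^m_i)$ are pairwise distinct. Let $\Sigma$ be the set of $z\in Y^m$ whose image in $D^m$ is some $z_i$ with $i\in I$. For $z\in C^m$ define
$$M(x,z)=\begin{cases}g'(x)&\text{if }z\in\Sigma,\\ g(x)&\text{otherwise.}\end{cases}$$
By adjacency, $M$ is an idempotent polymorphism of $\mathbb C$, so $M^D$ preserves $Q$. Apply $M^D$ to arbitrary tuples of $Q$ in the places $x$, and to $q^1,\dots,q^m$ in the places $z$. The resulting tuple of $Q$ is computed by $g'^D$ in the coordinates in $I$, and by $g^D$ in the others. □

**Lemma 9.** *If $\mathbb D$ is strictly simple and $\mathrm{CSP}(\mathbb D)$ is not first-order definable, then $g^D=g'^D$ for all adjacent binary idempotent polymorphisms $g,g'$ of $\mathbb C$.*

*Proof.* Suppose that $g^D\ne g'^D$. Regard $D$ as an algebra with the operations $f^D$. By idempotence, congruence classes are subalgebras, so $D$ has only the two trivial congruences.

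Let $F\le D^{D^2}$ be the algebra of binary operations $f^D$. Adjacency is a reflexive and symmetric relation on $F$, and it is preserved by the operations because these are polymorphisms of $\mathbb D$. Hence its transitive closure $\theta$ is a congruence. By Lemma 8, $g^D(u,v)$ and $g'^D(u,v)$ are adjacent for all $u,v\in F$. So $F/\theta$ satisfies the identity $g=g'$. By Theorem 4, it has more than one element.

We finish with a standard argument (cf. [9]). Choose $m$ least such that some subalgebra $B\le D^m$ has a quotient $B/\vartheta$ with more than one element that satisfies $g=g'$. Then $m\geq1$. The fibres of the first projection of $B$ are isomorphic to subalgebras of $D^{m-1}$, so each lies in a single $\vartheta$-class. Thus $B/\vartheta$ is a quotient of a subalgebra of $D$. By strict simplicity it is isomorphic to $D$, contradicting $g^D\ne g'^D$. □

**Lemma 10.** *Suppose that $\mathbb D$ is strictly simple and $\mathrm{CSP}(\mathbb D)$ is not first-order definable. If a map $h\colon C^n\to C$ is $l$-near two polymorphisms $f$ and $f'$, then $f^D=f'^D$.*

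*Proof.* By Lemma 6, $f$ and $f'$ agree on constant tuples, and we may assume that both are idempotent. Suppose that $f^D(d)=a\ne b=f'^D(d)$ for some $d\in D^n$. Since $a$ and $b$ generate $D$, there are binary idempotent polymorphisms $u_j$ with $u_j^D(a,b)=d_j$. After precomposing $h$, $f$ and $f'$ with $(u_1,\dots,u_n)$, we may assume that $n=2$ and $d=(a,b)$.

Let $\Delta$ be the diagonal of $C^2$. An endomorphism $\rho$ of $\mathbb C^2$ that fixes $\Delta$ pointwise is a pair of binary idempotent polymorphisms, so it induces a map $\rho^D$ on $D^2$. Call such a $\rho$ *good* if

- $\rho^D(a,b)=(a,b)$, and
- some map $H\colon C^2\to\Delta$ is $l$-near $\rho$.

By Lemma 6, $(f,f')$ is good, with $H=(h,h)$, and every positive power of a good endomorphism is good. Choose a good $\rho$ whose image $K$ is as small as possible. Passing to a power, we may assume that $\rho\rho=\rho$. Let $\mathbb K$ be the substructure of $\mathbb C^2$ induced on $K$.

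The set $K$ contains $\Delta$, and it is larger than $\Delta$ because $\rho^D(a,b)=(a,b)$. The map $\rho H|_K$ takes values in $\Delta$ and is $l$-near the identity of $\mathbb K$. By Lemma 6(3), some $w\in K$ is therefore dominated in $\mathbb K$ by some $w'\ne w$. We have $w\notin\Delta$: if $w=(c,c)$, then a coordinate of $w'$ different from $c$ would dominate $c$ in the core $\mathbb C$.

Let $\varphi$ be the endomorphism of $\mathbb K$ that moves only $w$, sending it to $w'$, and put $\rho'=\varphi\rho$. Then $\rho'$ fixes $\Delta$ pointwise, and the map $\rho'H\colon C^2\to\Delta$ is $l$-near $\rho'\rho=\rho'$. The image of $\rho'$ is smaller than $K$, so $\rho'$ is not good. Hence $\rho'^D(a,b)\ne(a,b)=\rho^D(a,b)$.

On the other hand, $\rho$ and $\rho'$ are adjacent, because any set of occurrences of $w$ in a tuple of $\mathbb K$ can be replaced by $w'$. Lemma 9, applied to each of the two coordinates, gives $\rho^D=\rho'^D$. This is a contradiction. □

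### 3.3 From high girth to pp-constructions

Both constructions below encode an element of $D$ by a polymorphism $\mathbb C^D\to\mathbb C$, as in [1]. The first needs only a single high girth structure to map to $\mathbb S$.

**Theorem 11.** *Let $\mathbb C$ be a finite core, and let $\mathbb D$ be an irredundant strictly simple subfactor of $\mathbb C$ whose CSP is not first-order definable. For every $l$ there are a finite structure $\mathbb X\to\mathbb C$ of girth larger than $l$ and a pp-power $\Gamma$ with $\mathbb D\to\Gamma(\mathbb X)$ and $\Gamma(\mathbb C)\to\mathbb D$. Consequently, every $\mathbb S$ with $\mathbb X\to\mathbb S\to\mathbb C$ pp-constructs $\mathbb D$.*

*Proof.* We may assume that $l\ge2$. For each relation $Q$ of $\mathbb D$, apply Lemma 7 to $\mathbb A=\mathbb C^Q$. This gives a structure $\mathbb G_Q$, a homomorphism $p_Q\colon\mathbb G_Q\to\mathbb C^Q$, and terminals $x_u$ for $u\in C^Q$.

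For any $\mathbb S$, let the domain of $\Gamma(\mathbb S)$ consist of all maps $C^D\to S$. Put $(h_1,\dots,h_r)$ in the relation corresponding to $Q$ if there is a homomorphism $s\colon\mathbb G_Q\to\mathbb S$ with
$$h_i(t)=s(x_{t\circ\pi_i})\qquad\text{for all }i\in[r],\ t\in C^D.$$
This is a primitive positive definition.

To build $\mathbb X$, start with the set $C$ and no tuples. For each $Q$ and each $q\in Q$, add a fresh copy of $\mathbb G_Q$ and identify its terminal $x_u$ with $u(q)\in C$. The identity on $C$ extends to a homomorphism $\mathbb X\to\mathbb C$, given on this copy by $v\mapsto p_Q(v)(q)$. Every cycle of $\mathbb X$ contains the image of a cycle of some $\mathbb G_Q$, or of a path between two distinct terminals. So $\mathbb X$ has girth larger than $l$.

For $d\in D$ define $h_d\colon C^D\to X$ by $h_d(t)=t(d)$. In the copy added for $q\in Q$, the terminal $x_{t\circ\pi_i}$ is the vertex $t(q_i)=h_{q_i}(t)$. Thus $d\mapsto h_d$ is a homomorphism $\mathbb D\to\Gamma(\mathbb X)$.

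Now let $h\colon C^D\to C$. If $h$ is $l$-near a polymorphism $f$, put $\delta(h)=\operatorname{val}(f)$. This does not depend on $f$, by Lemma 10. Otherwise choose $\delta(h)\in D$ arbitrarily. Suppose that $s\colon\mathbb G_Q\to\mathbb C$ witnesses a tuple $(h_1,\dots,h_r)$ of $\Gamma(\mathbb C)$. By Lemma 7, the map $u\mapsto s(x_u)$ is $l$-near some $g\colon\mathbb C^Q\to\mathbb C$. By Lemma 6(1), $h_i$ is $l$-near $g_i$. Hence $(\delta(h_1),\dots,\delta(h_r))\in Q$ by (2), and $\delta$ is a homomorphism $\Gamma(\mathbb C)\to\mathbb D$.

The last claim follows from $\mathbb D\to\Gamma(\mathbb X)\to\Gamma(\mathbb S)\to\Gamma(\mathbb C)\to\mathbb D$. □

In GMSNP, short cycles are harmless when they fold onto coloured trees. This allows a second construction, which does not need strict simplicity.

**Lemma 12.** *Let $\mathrm{CSP}(\mathbb S)$ be in GMSNP, and let the core $\mathbb C$ be a minimal finite factor of $\mathbb S$. If $\mathbb D$ is an irredundant subfactor of $\mathbb C$ with no two distinct adjacent idempotent polymorphisms, then $\mathbb S$ pp-constructs $\mathbb D$.*

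*Proof.* Write $\mathrm{CSP}(\mathbb S)=\mathrm{FPP}(\mathcal F)$, where all patterns have at most $m\ge1$ vertices.

*A colouring of $\mathbb C$.* We argue as in [12, Lemma 12]. Let $\mathcal T$ be the finite set of coloured trees on at most $m$ vertices to which some pattern maps. By [17], there is a finite $\mathbb B'$ such that a finite structure maps to $\mathbb B'$ exactly when no member of $\mathcal T$ maps to it. Let $\mathbb B$ consist of the vertices of $\mathbb B'$ that have a colour, and of the tuples on them that have a colour.

Every member of $\mathrm{CSP}(\mathbb S)$ maps to $\mathbb B$. By compactness $\mathbb S\to\mathbb B$, and hence $\mathbb C\to\mathbb B$. Pulling back one colour for each vertex and tuple gives a colouring $\mathbb C'$ of $\mathbb C$ with $\mathbb C'\to\mathbb B'$. No pattern maps to a coloured tree that maps to $\mathbb C'$, since the image of the pattern would belong to $\mathcal T$.

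*The pp-power.* The *cylinder* has domain $C^D\times\{0,\dots,m\}$. Its $R$-tuples are those that project into $R(\mathbb C^D)$ and lie within two consecutive layers. Call layer $0$ its *base*. A homomorphism from the cylinder to $\mathbb C$ is a sequence of $m+1$ successively adjacent polymorphisms.

For an $r$-ary relation $Q$ of $\mathbb D$, form $\mathbb W_Q$ from $\mathbb C^Q$ and $r$ cylinders by identifying $(t,m)$ in the $i$th cylinder with $t\circ\pi_i$. Form $\mathbb W$ from all the $\mathbb W_Q$ by identifying all bases with one copy of $\mathbb C^D$. Take $\mathbb W^*$ of girth larger than $m$ from Lemma 5.

For a structure $\mathbb U$ with a given homomorphism to $\mathbb W$, let $\mathbb U^*$ have domain $U\times[N]$. Its tuples are those whose images in $U$ and in $W\times[N]$ are tuples of $\mathbb U$ and $\mathbb W^*$. By the last item of Lemma 5, if $s\colon\mathbb U^*\to\mathbb C$ is a homomorphism, then so is $\operatorname{pop}(s)\colon\mathbb U\to\mathbb C$.

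Let the domain of $\Gamma(\mathbb S)$ consist of all maps $C^D\times[N]\to S$. Put $(h_1,\dots,h_r)$ in the relation corresponding to $Q$ if some homomorphism $\mathbb W_Q^*\to\mathbb S$ restricts to $h_i$ over the $i$th base, for every $i$.

*A homomorphism $\Gamma(\mathbb S)\to\mathbb D$.* It suffices to map $\Gamma(\mathbb C)$ to $\mathbb D$. Send $h$ to $\operatorname{val}(\operatorname{pop}(h))$ if $\operatorname{pop}(h)$ is a polymorphism, and anywhere otherwise. Suppose that $s$ witnesses the tuple $(h_1,\dots,h_r)$. Then $\operatorname{pop}(s)$ provides a polymorphism $g\colon\mathbb C^Q\to\mathbb C$ and, for each $i$, a sequence of successively adjacent polymorphisms from $\operatorname{pop}(h_i)$ to $g_i$. By Lemma 8 and the hypothesis on $\mathbb D$, the map $\operatorname{val}$ is constant along this sequence. Now (2) applies.

*A homomorphism $\mathbb D\to\Gamma(\mathbb S)$.* Form $\mathbb U$ from one base for each $d\in D$ and one copy of $\mathbb W_Q$ for each $Q$ and each $q\in Q$. The $i$th base of this copy is identified with the base of $q_i$. There is a natural homomorphism $\mathbb U\to\mathbb W$. A homomorphism $\mathbb U^*\to\mathbb S$ yields $\mathbb D\to\Gamma(\mathbb S)$ by restriction to the bases. So it remains to show that $\mathbb U^*\in\mathrm{FPP}(\mathcal F)$.

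Define a homomorphism $e\colon\mathbb U\to\mathbb C$ by $e(t,j)=t(d)$ on the base of $d$ and the cylinders attached to it, and by $e(u)=u(q)$ on the copy of $\mathbb C^Q$ belonging to $q$. Colour $\mathbb U^*$ by pulling back $\mathbb C'$, and suppose that a pattern maps to this colouring.

The image of the pattern in $\mathbb U$ is connected and has at most $m$ vertices. So it avoids all bases, or it avoids all copies of the structures $\mathbb C^Q$. In the first case it lies in one copy of some $\mathbb W_Q$ and maps injectively to $\mathbb W$. In the second it lies in the base of a single $d$ and the cylinders attached to it, where $e(t,j)=t(d)$.

In both cases, the value of $e$ on the image is determined by the corresponding vertex of $\mathbb W$. Therefore the map from the pattern to $\mathbb C$ factors through the image of the pattern in $\mathbb W^*$. This image is a tree, because $\mathbb W^*$ has girth larger than $m$. Pulling $\mathbb C'$ back to it, we obtain a coloured tree that maps to $\mathbb C'$ and to which the pattern maps. This is a contradiction. □

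**Theorem 13.** *Let $\mathrm{CSP}(\mathbb S)$ be in GMSNP or, more generally, finite-domain up to high girth. Let the core $\mathbb C$ be a minimal finite factor of $\mathbb S$, and let $\mathbb D$ be an irredundant subfactor of $\mathbb C$. Then $\mathbb S$ pp-constructs $\mathbb D$ in each of the following cases:*

1. *$\mathbb D$ is strictly simple and $\mathrm{CSP}(\mathbb D)$ is not first-order definable;*
2. *$\mathrm{CSP}(\mathbb S)$ is in GMSNP and no two distinct idempotent polymorphisms of $\mathbb D$ are adjacent.*

*Proof.* Minimal finite factors are unique up to homomorphic equivalence. So by Theorem 2, $\mathbb C$ is a finite representative of $\mathrm{CSP}(\mathbb S)$, say for girth larger than $l$. In the first case, the structure $\mathbb X$ given by Theorem 11 for this $l$ satisfies $\mathbb X\to\mathbb S\to\mathbb C$. The second case is Lemma 12. □

## 4 Applications and discussion

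### 4.1 Hardness and PCSPs

**Corollary 14.** *Let $\mathrm{CSP}(\mathbb S)$ be finite-domain up to high girth, and let the core $\mathbb C$ be a minimal finite factor of $\mathbb S$.*

1. *If $\mathbb C$ pp-constructs $\mathbb K_3$, then $\mathbb S$ pp-constructs every finite structure, and in particular $\mathbb C$.*
2. *If $\mathrm{CSP}(\mathbb C)$ does not have bounded width, then $\mathbb S$ pp-constructs some $\mathrm{LIN}(G)$.*
3. *If the variety in Theorem 3 admits the semilattice type (respectively, the lattice type), then $\mathbb S$ pp-constructs $\mathrm{HORN}$ (respectively, $\mathrm{ORD}$).*
4. *If $\mathbb C$ is irredundant and strictly simple, and its CSP is not first-order definable, then $\mathbb S$ pp-constructs $\mathbb C$.*

*Proof.* Combine Theorems 3 and 13. For the last item take $\mathbb D=\mathbb C$. □

In the first and last cases, (1) replaces the reduction of [12] by a logarithmic-space reduction with output of linear size.

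If $\mathrm P\ne\mathrm{NP}$ and $\mathrm{CSP}(\mathbb C)$ is NP-complete, then $\mathbb C$ pp-constructs $\mathbb K_3$ [8, 21]. So the first item answers the second part of Question 1. The assumption $\mathrm P\ne\mathrm{NP}$ is needed for that wording of the question. If it failed, the minimal finite factors in Theorem 16 would have NP-complete CSPs, and every GMSNP CSP has a template that is a reduct of a finitely bounded homogeneous structure (see [12, Section 2.4]).

For $\mathbb A\to\mathbb B$, the problem $\mathrm{PCSP}(\mathbb A,\mathbb B)$ asks to distinguish inputs that map to $\mathbb A$ from inputs that do not map to $\mathbb B$.

**Corollary 15.**

1. *If a finite structure $\mathbb C$ pp-constructs $\mathbb K_3$, then for every $l$ there is a finite $\mathbb X\to\mathbb C$ of girth larger than $l$ such that $\mathrm{PCSP}(\mathbb X,\mathbb C)$ is NP-hard.*
2. *Let $\mathbb A\to\mathbb S\to\mathbb B$, where $\mathbb A$ and $\mathbb B$ are finite and $\mathrm{CSP}(\mathbb S)$ is finite-domain up to high girth. If $\mathbb S$ pp-constructs no $\mathrm{LIN}(G)$, then there is a finite sandwich $\mathbb A\to\mathbb C\to\mathbb B$ of bounded width.*

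*Proof.* For the first item, pass to the core and apply Theorem 11 with $\mathbb D=\mathrm{NAE}$. By (1), $\Lambda$ reduces $\mathrm{CSP}(\mathrm{NAE})$ to $\mathrm{PCSP}(\mathbb X,\mathbb C)$. For the second, take the core minimal finite factor of $\mathbb S$ and apply Corollary 14(2). □

### 4.2 Two counterexamples

For $n\ge3$, let $\mathbb B_n$ have domain $\{0,1\}$ and relations $R=\{0,1\}^n\setminus\{(0,\dots,0)\}$ and $Z=\{0\}$. Its only endomorphism is the identity, and it is an irredundant strictly simple subfactor of itself. The next theorem answers the first part of Question 1. It also shows that the last hypothesis cannot be dropped from either case of Theorem 13.

**Theorem 16.** *For every $n\ge3$ there is an $\omega$-categorical structure $\mathbb S_n$ such that*

- *$\mathrm{CSP}(\mathbb S_n)$ is first-order definable and in GMSNP,*
- *$\mathbb B_n$ is a minimal finite factor of $\mathbb S_n$, and*
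- *no structure with the same CSP as $\mathbb S_n$ pp-constructs $\mathbb B_n$.*

*Proof.* Call a digraph with a unary relation $Z$ *admissible* if it has no closed directed walk of length $n$ inside $Z$. This forbids homomorphisms from one finite connected structure. By the theorem of Cherlin, Shelah and Shi [10] (see also [5]), there is a countable $\omega$-categorical admissible $\mathbb H$ to which every countable admissible structure maps. Define $\mathbb S_n$ on $H$ by keeping $Z$ and letting
$$R(x_1,\dots,x_n)\iff E(x_1,x_2)\wedge\dots\wedge E(x_{n-1},x_n)\wedge E(x_n,x_1).$$

For a finite input $\mathbb A$, let $\partial\mathbb A$ be obtained by replacing each $R$-tuple by these $n$ arcs. Then $\mathbb A\to\mathbb S_n$ if and only if $\partial\mathbb A$ is admissible. This forbids homomorphisms to $\mathbb A$ from finitely many connected structures: for each arc of the closed walk, choose its position in an $R$-tuple. The first item follows.

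Sending $Z$ to $0$ and all other vertices to $1$ gives $\mathbb S_n\to\mathbb B_n$. Conversely, let $\mathbb A\to\mathbb B_n$ have girth larger than $n$, and suppose that $\partial\mathbb A$ has a closed walk of length $n$ inside $Z$. The at most $n$ tuples supplying its arcs form a tree. Hence the only directed cycles among their arcs are the cycles of single tuples. The walk contains a directed cycle, so some $R$-tuple lies inside $Z$, contradicting $\mathbb A\to\mathbb B_n$. Thus $\mathbb B_n$ is a finite representative, and the second item follows from Theorem 2.

Next we find a polymorphism $f$ of $\mathbb H$ with
$$f(x,x,y)=f(x,y,x)=f(y,x,x)=f(x,x,x).\tag{3}$$
Let $\mathbb H'$ be the quotient of $\mathbb H^3$ in which, for each $x$, all triples with at least two entries equal to $x$ are merged into a vertex $[x]$. If $[x]\in Z(\mathbb H')$, then $x\in Z(\mathbb H)$. Suppose that $\mathbb H'$ has a closed walk of length $n$ inside $Z$.

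If the walk has no merged vertex, its first coordinates form such a walk in $\mathbb H$. Otherwise, cut it at the merged vertices. A segment from $[x]$ to $[y]$ lifts to a walk in $\mathbb H^3$ with inner vertices in $Z^3$. At least two coordinates start at $x$ and at least two end at $y$, so one coordinate does both. It gives a walk of the same length from $x$ to $y$ inside $Z(\mathbb H)$. Concatenating these walks again gives a closed walk of length $n$ inside $Z(\mathbb H)$.

Both cases contradict the admissibility of $\mathbb H$. So $\mathbb H'$ is admissible, and a homomorphism $\mathbb H'\to\mathbb H$ provides $f$.

The operation $f$ is also a polymorphism of $\mathbb S_n$. If $\mathbb S_n$ pp-constructed $\mathbb B_n$, then $\mathbb B_n$ would have a polymorphism satisfying (3). It would be idempotent, and hence the majority operation. But majority sends the first three unit vectors of $R$ to $(0,\dots,0)\notin R$.

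Finally, by (1) and compactness, whether $\Gamma(\mathbb S)$ is homomorphically equivalent to a given finite structure depends only on $\mathrm{CSP}(\mathbb S)$. This gives the third item. □

One might also hope to extend [12, Theorem 13] to all first-order reducts of finitely bounded homogeneous structures. Mottet [16] showed that such templates can solve promise problems that are not finitely tractable, so the whole theorem does not extend unless $\mathrm P=\mathrm{NP}$. We observe that even the existence of the factor fails, unconditionally. The underlying structure, the colouring and the counting argument below come from [6, Proposition 5 and Section 5]. What we add is that two relations record everything that argument uses.

**Theorem 17.** *There is a first-order reduct of a finitely bounded homogeneous structure, with two relations of arity four, that has no minimal finite factor.*

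*Proof.* Take a red and a blue copy of the set of finitely supported words $\mathbb Q\to\{0,1\}$. For distinct red words, let $\lambda(x,x')$ be the first position where they differ. For distinct blue words, let $\lambda(y,y')$ be the last such position. Let $\mathbb T$ be the structure on all these words with a predicate for red and a quaternary relation comparing values of $\lambda$. By [6], $\mathbb T$ is homogeneous and finitely bounded.

Equip $T^2$ with the relations obtained by applying equality, or a relation of $\mathbb T$, to chosen coordinates of the arguments. This structure is homogeneous, since a finite partial isomorphism induces one of $\mathbb T$ on the coordinates. It is finitely bounded, since finitely many universal axioms describe its finite substructures. These say that coordinate equality is a congruence, that pairs are determined by their coordinates, and that the coordinates respect the bounds of $\mathbb T$.

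Define a reduct $\mathbb S=(T^2;R_0,R_1)$. Both relations consist of tuples
$$((x,y),(x,y'),(x',y),(x',y'))$$
with $x\ne x'$ red and $y\ne y'$ blue. Such a tuple is in $R_0$ if $\lambda(x,x')>\lambda(y,y')$, and in $R_1$ if $\lambda(x,x')=\lambda(y,y')$.

For $m\geq 2$, let $\mathbb A_m$ have domain $\mathbb Z/m\mathbb Z$. Interpret $R_0$ by $a-b-c+d=0$ and $R_1$ by $a-b-c+d=\pm1$. The inner product $\langle x-x',y-y'\rangle$ equals $0$ on tuples of $R_0$ and $\pm1$ on tuples of $R_1$. So $(x,y)\mapsto\langle x,y\rangle\bmod m$ is a homomorphism $\mathbb S\to\mathbb A_m$.

We claim that every homomorphism $h\colon\mathbb S\to\mathbb A_m$ is surjective. Suppose not. Put $n=2m+1$, and consider only words supported in $\{1,\dots,n\}$. For red $x$ and $0\le i\le n$ let
$$H_i(x)=\{h(x,y): y\text{ blue and }y_j=x_j\text{ for all }j>i\}.$$
These sets increase with $i$.

Let $x^0,x^1$ differ exactly at position $i$, and let $Y_b$ be the set of blue words that agree with $x^b$ from position $i$ on. By $R_0$, the difference $h(x^0,y)-h(x^1,y)$ has a constant value $d_b$ on $Y_b$. By $R_1$, we have $d_1-d_0=\pm1$. Put $U_b=\{h(x^0,y):y\in Y_b\}$.

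If $H_i(x^b)=H_{i-1}(x^b)$ for both $b$, then $U_1\subseteq U_0$ and $U_0-d_0\subseteq U_1-d_1$. In that case the non-empty set $U_0$ is closed under adding $d_1-d_0$, and $h$ is surjective. Hence, for each $i\geq 1$, we have $H_i(x)\ne H_{i-1}(x)$ for at least half of the red words $x$. Each word accounts for at most $m$ such increases, so $n2^{n-1}\le m2^n$. This contradicts the choice of $n$ and proves the claim.

If $\mathbb C$ were a minimal finite factor of $\mathbb S$, then $\mathbb S\to\mathbb C\to\mathbb A_m$ for every $m$. For $m>|C|$ this composition is not surjective, a contradiction. □

Theorems 13 and 16 do not determine exactly which finite structures are pp-constructed by all templates that they represent. We leave this open.

**Question 18.** *For which finite cores $\mathbb C$ does every GMSNP template with minimal finite factor $\mathbb C$ pp-construct $\mathbb C$? In the remaining cases, is there always a Datalog reduction from $\mathrm{CSP}(\mathbb C)$ to the CSP of the template?*
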